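# The Price of Averaging Expert Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An averaging algorithm fixes weights for the experts before it sees their advice, and predicts with the weighted average. Kivinen and Warmuth showed that for $n$ experts with unrestricted advice, averaging increases the worst-case regret only by a constant factor. We prove that this holds for every class of experts, finite or infinite, and every number of trials, provided that the advice stays at a distance $\delta$ from the ends of the outcome range. The factor is exactly $1/\delta$ for the relative entropy loss and between $1/\delta$ and $8/\delta$ for the square loss. The proof converts an arbitrary on-line algorithm into an averaging algorithm. The same conversion replaces the term $\ln n$ in the bound of Kivinen and Warmuth by the minimax log loss regret of the class, and we find the best constant in the resulting bound. For the square loss it is their constant 2, with no condition on $\delta$. Finally, for $k$-dimensional square loss the price of averaging is $\Theta(k)$. In a Hilbert space there is a class that admits constant regret, although every averaging algorithm has linear regret.

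## 1 Introduction

This paper concerns the form that the predictions of a good on-line learning algorithm need to have. Such an algorithm is shown instances $x_1,\dots,x_\ell$ one at a time. It answers $x_t$ with a *prediction* $\widehat y_t$, learns the *outcome* $y_t$, and is charged a *loss* $L(y_t,\widehat y_t)$. Nothing is assumed about the source of the data. Instead we fix a class $\mathcal F$ of *experts*, which map instances to predictions, and measure the *regret*: the amount by which the total loss of the algorithm exceeds that of the best expert. Let $V_\ell(L,\mathcal F)$ be the smallest regret that can be guaranteed in $\ell$ trials.

For $n$ experts and a suitably curved loss, Vovk's Aggregating Algorithm [Vov90] has regret at most $c_L\ln n$. This is essentially optimal when the advice of the experts can be arbitrary [HKW98]. Kivinen and Warmuth [KW99] asked what is lost when Vovk's nonlinear prediction rule is replaced by a weighted average. Their Weighted Average Algorithm (WAA) has regret at most

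$$\widetilde c_L\ln n\ ,\tag{1}$$

where $\widetilde c_L$ is the least $c$ that makes $\exp(-L(y,\cdot)/c)$ concave for all $y$. For the square loss on $[0,1]$, the constants are $c_L=1/2$ and $\widetilde c_L=2$.

Let us call any algorithm that commits to a weighted average of the experts before seeing the instance an *averaging algorithm*. We write $\widetilde V_\ell(L,\mathcal F)$ for the smallest regret that such algorithms can guarantee. Their predictors inherit every convex constraint that the experts share, such as monotonicity or a norm bound. For a closed convex class, they are exactly the deterministic *proper* algorithms.

Bound (1) says little about a class with structure, for which $\ln n$ may be infinite or far larger than $V_\ell$. Consider, for example, the square loss and a class whose metric entropy at scale $\varepsilon$ is $\varepsilon^{-p}$, with $p<2$. Running WAA on a net gives a bound of order $\ell^{p/(p+1)}$. Rakhlin and Sridharan [RS14] achieve $\ell^{p/(p+2)}$, but their algorithm does not average. This leaves open whether averaging is nearly optimal in general, or only when the experts are unrelated.

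Our main result is that it is nearly optimal for every class. Suppose that the outcomes lie in $[0,1]$ and the experts predict in $[\delta,1-\delta]$. For the smooth losses of [KW99] we prove

$$\widetilde V_\ell(L,\mathcal F)\le C\,V_\ell(L,\mathcal F)\qquad\text{for all $\mathcal F$ and all $\ell$},\tag{2}$$

where $C$ depends only on $L$ and $\delta$. There is no entropy condition, logarithmic factor or additive term. We call the least such $C$ the *price of averaging*. It is exactly $1/\delta$ for the relative entropy loss and $\Theta(1/\delta)$ for the square loss, so the margin $\delta$ cannot be dropped.

We also extend (1) itself to all classes. Let $H_\ell(\mathcal F)$ be the minimax regret for the log loss, which is at most $\ln n$ for $n$ experts, and let $G_L$ be the Lipschitz constant of $L$. Then

$$\widetilde V_\ell(L,\mathcal F)\le\max\{\widetilde c_L,G_L\}\,H_\ell(\mathcal F)\ ,\tag{3}$$

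and for every smooth convex loss this constant is the best possible. For the square loss, (3) reads $\widetilde V_\ell\le 2H_\ell$ for all $[0,1]$-valued classes.

For vector-valued predictions, the general picture differs from the one suggested by (1). The square loss bound of WAA on a Euclidean ball does not depend on the dimension $k$. Nevertheless, we show that the price of averaging for the square loss on a cube is $\Theta(k)$, and that in infinite dimension averaging can fail completely.

There is related work for other losses. For the absolute loss, a constant-factor comparison follows from the symmetrization method of Rakhlin, Sridharan and Tewari [RST15]. That comparison does not use curvature and does not reach regrets below $\sqrt\ell$. For the square loss, the general upper and lower bounds [RS14,JPR25] concern unrestricted algorithms and match up to logarithmic factors under entropy conditions. Liu, Attias and Roy [LAR24] identified $H_\ell$ as the logarithm of a contextual Shtarkov sum, again for unrestricted algorithms. Ryabko [Rya17] showed that Bayesian mixtures are nearly optimal in expected log loss when the data are generated by one of the experts. Proper algorithms for infinite classes were constructed by Hanneke, Livni and Moran [HLM21] and by Daskalakis and Golowich [DG22]. Recently Chase and Mehalel [CM26] obtained the optimal $O(d\log\ell)$ mistake bound for randomized proper learning of classes of Littlestone dimension $d$. Our method gives this bound as a special case.

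Our conversion runs many copies of a given algorithm on invented examples, a device also used in [BPS09]. From [HLM21,CM26] we take the following use of the minimax theorem: a predictor that is far from all averages is beaten by all the experts on some distribution of examples. The constraint reduction of Cutkosky and Orabona [CO18] is in a similar spirit. The new step is to measure distance by a ratio, for which the gain from these examples exactly pays for replacing the predictor by an average.

Sect. 2 describes the conversion. Sect. 3 states the main bounds, and Sect. 4 proves the upper bounds. Sect. 5 gives a sharper result for the relative entropy loss. The lower bounds are in Sect. 6, and Sect. 7 treats multi-dimensional predictions.

## 2 The Setting and the Algorithm

Let $X$ be a set of instances, $Y$ a set of outcomes, and $D\subseteq\widehat Y$ compact convex subsets of $\mathbf R^k$. Experts predict in $D$ and algorithms in $\widehat Y$. Thus a class $\mathcal F$ is a nonempty set of functions $X\to D$, and a loss is a function $L:Y\times\widehat Y\to[0,\infty]$. We write $L_y=L(y,\cdot)$.

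An algorithm $A$ assigns a predictor $h_\sigma:X\to\widehat Y$ to each finite sequence $\sigma$ of examples $(x,y)$, and after seeing $\sigma$ it predicts $h_\sigma(x)$ on the instance $x$. We denote total losses by $\mathrm{Loss}_A(\sigma)$ and $\mathrm{Loss}_f(\sigma)$, and define

$$V_\ell(L,\mathcal F)=\inf_A\ \sup_{|\sigma|=\ell}\ \sup_{f\in\mathcal F}\ \bigl(\mathrm{Loss}_A(\sigma)-\mathrm{Loss}_f(\sigma)\bigr)\ .$$

The difference is read as $-\infty$ if $\mathrm{Loss}_f(\sigma)=\infty$.

Let $\overline{\mathcal F}$ be the closure of the convex hull of $\mathcal F$ under pointwise convergence. It is a compact convex subset of $D^X$. An *averaging algorithm* has $h_\sigma\in\overline{\mathcal F}$ for all $\sigma$, and $\widetilde V_\ell(L,\mathcal F)$ is the above infimum restricted to such algorithms. The closure is only a convenience. It adds nothing for a finite class, and Appendix A shows that averages of finitely many experts suffice in our upper bounds whenever these are sublinear in $\ell$.

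It is useful to give the converted algorithm its feedback as an affine function, which will later be a tangent of the loss. A *family of tests* is a nonempty set $\Phi$ of affine functions $\phi:\widehat Y\to[0,1]$ such that $\phi\in\Phi$ implies $1-\phi\in\Phi$.

**Definition 1.** Let $b>0$. The algorithm $A$ *supports $\Phi$ at scale $b$* if the following hold for every sequence $\sigma$ of fewer than $\ell$ examples.

1. The losses $L(y,h_\sigma(x))$ are finite, the values $\phi(h_\sigma(x))$ are positive, and the ratios $\phi(u)/\phi(h_\sigma(x))$ are bounded uniformly in $x\in X$, $\phi\in\Phi$ and $u\in D$.
2. For every $x\in X$ and $\phi\in\Phi$ there is a finitely supported distribution $q_{\sigma,x,\phi}$ on $Y$ such that

$$\sum_y q_{\sigma,x,\phi}(y)\exp\left(\frac{L(y,h_\sigma(x))-L(y,u)}{b}\right)\ \ge\ \frac{\phi(u)}{\phi(h_\sigma(x))}\qquad\text{for all }u\in D.\tag{4}$$

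As we shall see, this is in effect a condition on the loss and not on the algorithm. To interpret it, define the *lead* of the expert $f$ over $A$ as

$$\Lambda_\sigma(f)=\exp\bigl((\mathrm{Loss}_A(\sigma)-\mathrm{Loss}_f(\sigma))/b\bigr)\ .$$

A regret bound for $A$ is an upper bound on all the leads. Condition (4) says that by giving $A$ a random outcome, we can multiply the expected lead of each $f$ by at least $\phi(f(x))/\phi(h_\sigma(x))$.

The next lemma, proved in Sect. 4, attaches an average to each predictor of $A$. We write $\sigma\circ z$ for the sequence $\sigma$ followed by the example $z$.

**Lemma 1.** *Let $A$ support $\Phi$ at scale $b$, and let $0<\beta<1$ and $|\sigma|<\ell$. There are $g_\sigma\in\overline{\mathcal F}$, a number $r_\sigma\ge1$, and a finitely supported distribution $\pi_\sigma$ on $X\times Y$ such that*

$$\phi(g_\sigma(x))\le r_\sigma\,\phi(h_\sigma(x))\qquad\text{for all }x\in X,\ \phi\in\Phi,\tag{5}$$

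$$\sum_z\pi_\sigma(z)\,\Lambda_{\sigma\circ z}(f)\ge\beta\, r_\sigma\,\Lambda_\sigma(f)\qquad\text{for all }f\in\mathcal F.\tag{6}$$

Thus the one number $r_\sigma$ measures both the distance from $h_\sigma$ to an average and the factor by which all the leads can be increased at once.

The conversion is given in Figure 1. It keeps weights on finitely many sequences $\sigma$, each representing a copy of $A$ that has seen $\sigma$. The update passes one part of a copy's weight to continuations that use the true instance, and another part to invented continuations distributed as $\pi_\sigma$. The number of copies may grow exponentially, and we make no claim of computational efficiency.

---

Give weight $w_1(\emptyset)=1$ to the empty sequence, and fix $0<\beta<1$.

For $t=1,\dots,\ell$:

1. Commit to the average
$$g_t=\frac1{Z_t}\sum_\sigma\frac{w_t(\sigma)}{r_\sigma}\,g_\sigma\ ,\qquad\text{where}\quad Z_t=\sum_\sigma\frac{w_t(\sigma)}{r_\sigma}\ .$$
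2. On the instance $x_t$, predict $\widehat y_t=g_t(x_t)$.
3. Obtain a test $\phi_t\in\Phi$.
4. For each $\sigma$ of length $t-1$ and each example $(x,y)$, set
$$w_{t+1}(\sigma\circ(x,y))=w_t(\sigma)\left(\mathbf 1[x=x_t]\,\phi_t(h_\sigma(x_t))\,q_{\sigma,x_t,\phi_t}(y)+\frac{1-\phi_t(\widehat y_t)}{r_\sigma}\,\pi_\sigma(x,y)\right).$$

**Fig. 1.** Converting an algorithm $A$ into an averaging algorithm

---

## 3 Basic Loss Bounds

We begin with $Y=\widehat Y=[0,1]$. Call a loss *regular* if

- each $L_y$ is convex on $[0,1]$;
- $L_y(u)$, $L'_y(u)$ and $L''_y(u)$ are finite and jointly continuous for $y\in[0,1]$ and $0<u<1$, with $L''_y(u)>0$;
- $L'_0(u)>0>L'_1(u)$ for $0<u<1$.

The square, relative entropy and Hellinger losses studied in [KW99] are all regular.

**Theorem 1.** *Let $L$ be regular, $0<\delta<1/2$, and $D=[\delta,1-\delta]$. There is a constant $C=C(L,\delta)$ such that for every class $\mathcal F$ and every $\ell$,*

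$$\widetilde V_\ell(L,\mathcal F)\le C\,V_\ell(L,\mathcal F)\ .$$

*For the square loss one can take $C=8/\delta$, and no $C<1/\delta$ is sufficient.*

If experts and outcomes share the range $[-1,1]$, we can apply the theorem, after rescaling, with the outcome range $[-2,2]$ and $\delta=1/4$. Every square loss bound for this larger range then holds for an averaging algorithm, up to a factor of 32. In particular, averaging achieves the minimax rates of [RS14].

For the next two theorems, $\widehat Y$ is the probability simplex $\Delta_k$ with $k\ge2$, and $D$ has nonempty interior in $\Delta_k$. Scalar predictions are included by identifying $u$ with $(u,1-u)$. The *log loss* has outcomes $j\in\{1,\dots,k\}$ and value $-\ln u_j$, and $H_\ell(\mathcal F)$ is its minimax regret over all algorithms.

Let $L$ be another loss, with any outcome set, such that each $L_y$ is convex on $D$ and twice continuously differentiable in a neighborhood of $D$. Define

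$$\widetilde c_L=\inf\{\,c>0\mid\exp(-L_y/c)\text{ is concave on $D$ for all $y$}\,\}\ ,$$

$$G_L=\sup_{y}\ \sup_{u\in D}\ \max_{i,j}\ \bigl(\partial_iL_y(u)-\partial_jL_y(u)\bigr)\ .$$

We exclude the trivial case $G_L=0$. Concavity holds for every positive $c\ge\widetilde c_L$. For scalar predictions and $L_y''>0$, we have $\widetilde c_L=\sup (L'_y)^2/L''_y$ and $G_L=\sup|L'_y|$. Table 1 lists some values.

**Table 1.** The constants in Theorem 2

| loss function | range $D$ of the experts | $\widetilde c_L$ | $G_L$ |
|---|---|---|---|
| square loss, $Y=[0,1]$ | $[0,1]$ | 2 | 2 |
| squared Euclidean distance, $Y=\Delta_k$ | $\Delta_k$ | 4 | 4 |
| relative entropy, $Y=\Delta_k$ | all $u_j\ge\delta$ | 1 | $1/\delta$ |

**Theorem 2.** *If $\widetilde c_L$ and $G_L$ are finite, then for every class $\mathcal F$ and every $\ell$,*

$$\widetilde V_\ell(L,\mathcal F)\le\max\{\widetilde c_L,G_L\}\,H_\ell(\mathcal F)\ .$$

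*Conversely, if $0\le C<\max\{\widetilde c_L,G_L\}$, then $\widetilde V_\ell(L,\mathcal F)>C\,H_\ell(\mathcal F)$ for some finite $\mathcal F$ and some $\ell$.*

Part of the converse is of independent interest. It shows that in the original setting of [KW99], no other way of choosing the weights improves on WAA.

**Theorem 3.** *Let $n\ge2$ and $X=D^n$, and let $\mathcal F_n$ consist of the $n$ experts $x\mapsto x_i$. Then*

$$\lim_{\ell\to\infty}\widetilde V_\ell(L,\mathcal F_n)=\widetilde c_L\ln n\ .$$

Our upper bounds rest on the following guarantee for the conversion. Its left-hand side has the form familiar from the Prod algorithm for finitely many experts [CMS07].

**Theorem 4.** *Let $A$ support $\Phi$ at scale $b$, and assume that $\mathrm{Loss}_A(\sigma)\le\mathrm{Loss}_f(\sigma)+B(f)$ for all $\sigma$ of length $\ell$ and all $f\in\mathcal F$. Run the algorithm of Figure 1 with $\beta=e^{-\varepsilon/\ell}$, where $\varepsilon>0$. Then for all instances $x_t$, all tests $\phi_t$ and all $f\in\mathcal F$,*

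$$\sum_{t=1}^\ell\ln\bigl(1+\phi_t(f(x_t))-\phi_t(\widehat y_t)\bigr)\le\frac{B(f)}b+\varepsilon\ .\tag{7}$$

Since $B$ may depend on $f$, the conversion also preserves bounds that involve a prior on the experts or the norm of the comparator.

## 4 The Basic Upper Bound Proof

*Proof of Lemma 1.* For $x\in X$ and $\phi\in\Phi$, let $M_{x,\phi}(g)=\phi(g(x))/\phi(h_\sigma(x))$. These are uniformly bounded continuous affine functions on the compact set $\overline{\mathcal F}$. Their supremum is lower semicontinuous, so it attains its minimum $r_\sigma$ at some $g_\sigma$. This gives (5). At least one of $M_{x,\phi}(g)$ and $M_{x,1-\phi}(g)$ is at least 1, so $r_\sigma\ge1$.

The open sets $\{g\mid M_{x,\phi}(g)>\beta r_\sigma\}$ cover $\overline{\mathcal F}$. Take a finite subcover, indexed by $(x^1,\phi^1),\dots,(x^m,\phi^m)$. The map $g\mapsto(M_{x^i,\phi^i}(g))_{i\le m}$ sends $\overline{\mathcal F}$ to a compact convex subset of $\mathbf R^m$ in which every point has a coordinate above $\beta r_\sigma$. By the minimax theorem there is a probability vector $p$ with $\sum_ip_iM_{x^i,\phi^i}(g)\ge\beta r_\sigma$ for all $g\in\overline{\mathcal F}$.

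Let $\pi_\sigma$ be the distribution of $(x^i,y)$ when $i$ is drawn from $p$ and then $y$ from $q_{\sigma,x^i,\phi^i}$. By (4), the left-hand side of (6) is at least $\Lambda_\sigma(f)\sum_ip_iM_{x^i,\phi^i}(f)$, and (6) follows. □

*Proof of Theorem 4.* We follow the total weight and one potential for each expert:

$$W_t=\sum_\sigma w_t(\sigma)\ ,\qquad P_t(f)=\sum_\sigma w_t(\sigma)\Lambda_\sigma(f)\ .$$

Initially $W_1=P_1(f)=1$. Since $\phi_t(h_\sigma(x_t))>0$, the total weight stays positive, so each $g_t$ is a well-defined element of $\overline{\mathcal F}$.

First we show that the total weight does not increase. The function $\psi=1-\phi_t$ is affine and belongs to $\Phi$. The definition of $g_t$ and (5) give

$$Z_t\,\psi(\widehat y_t)=\sum_\sigma\frac{w_t(\sigma)}{r_\sigma}\,\psi(g_\sigma(x_t))\le\sum_\sigma w_t(\sigma)\,\psi(h_\sigma(x_t))\ .\tag{8}$$

Summing the update over all sequences, we get

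$$W_{t+1}=\sum_\sigma w_t(\sigma)\,\phi_t(h_\sigma(x_t))+Z_t\,\psi(\widehat y_t)\le W_t\ .$$

Next we apply (4) to the first term of the update and (6) to the second. This yields

$$P_{t+1}(f)\ge\sum_\sigma w_t(\sigma)\Lambda_\sigma(f)\bigl(\phi_t(f(x_t))+\beta\,\psi(\widehat y_t)\bigr)\ge\beta\,P_t(f)\bigl(1+\phi_t(f(x_t))-\phi_t(\widehat y_t)\bigr)\ .$$

Every sequence of length $\ell$, real or invented, has $\Lambda_\sigma(f)\le e^{B(f)/b}$. Hence

$$\beta^\ell\prod_{t=1}^\ell\bigl(1+\phi_t(f(x_t))-\phi_t(\widehat y_t)\bigr)\le P_{\ell+1}(f)\le W_{\ell+1}\,e^{B(f)/b}\le e^{B(f)/b}\ ,$$

which is (7). □

To pass from tests to losses we use the concavity condition of [KW99]. A concave function lies below its tangents. So if $\exp(-L_y/c)$ is concave on $D$, then for all $\widehat y,u\in D$,

$$L(y,\widehat y)-L(y,u)\le c\ln\bigl(1-\nabla L_y(\widehat y)\cdot(u-\widehat y)/c\bigr)\ .\tag{9}$$

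*Proof of the upper bound in Theorem 2.* Take an algorithm with log loss regret at most $H_\ell(\mathcal F)+\varepsilon$. Mix its predictions with the uniform distribution, giving the latter the weight $1-e^{-\varepsilon/\ell}$. The resulting algorithm $A$ has regret at most $H_\ell(\mathcal F)+2\varepsilon$, and the coordinates of its predictions are bounded away from zero.

Let $\Phi$ consist of the functions $\phi(u)=a\cdot u$ with $a\in[0,1]^k$, other than $a=(0,\dots,0)$ and $a=(1,\dots,1)$. For a prediction $h$ of $A$, put $q(j)=a_jh_j/(a\cdot h)$. Then

$$\sum_jq(j)\frac{u_j}{h_j}=\frac{a\cdot u}{a\cdot h}\le\frac1{\min_jh_j}\ ,$$

so $A$ supports $\Phi$ at scale 1. Theorem 4 gives an averaging algorithm with

$$\sum_{t=1}^\ell\ln\bigl(1+a_t\cdot(f(x_t)-\widehat y_t)\bigr)\le H_\ell(\mathcal F)+3\varepsilon\tag{10}$$

for all $a_t\in[0,1]^k$. The two excluded vectors can be replaced by $(1/2,\dots,1/2)$ without changing the sum.

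Let $c=\max\{\widetilde c_L,G_L\}$. After seeing $y_t$, choose

$$a_{t,i}=\frac1c\Bigl(\max_j\partial_jL_{y_t}(\widehat y_t)-\partial_iL_{y_t}(\widehat y_t)\Bigr)\in[0,1]\ .$$

The coordinates of $u-\widehat y_t$ sum to zero for $u\in D$, so $a_t\cdot(u-\widehat y_t)=-\nabla L_{y_t}(\widehat y_t)\cdot(u-\widehat y_t)/c$. By (9) and (10), the regret is at most $c\,(H_\ell(\mathcal F)+3\varepsilon)$. Now let $\varepsilon\to0$. □

Inequality (10) also yields mistake bounds. Suppose that the experts give binary labels and $\mathcal F$ has Littlestone dimension $d$. There are $\sum_{i\le d}\binom\ell i$ on-line predictors such that, on any $\ell$ instances, each expert agrees throughout with one of them [BPS09]. Their uniform mixture shows that $H_\ell(\mathcal F)\le\ln\sum_{i\le d}\binom\ell i$.

Now let $a_t$ be the indicator vector of the correct label, and let $f$ be an expert that never errs. The $t$th term of (10) is $\ln(1+m_t)\ge m_t\ln2$, where $m_t$ is the probability that an expert drawn according to the current weights errs. The expected number of mistakes is therefore at most $\log_2\sum_{i\le d}\binom\ell i$ plus an arbitrarily small amount. This is the upper bound of [CM26] with an explicit constant.

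For Theorem 1 we must verify (4) for a regular loss. The outcomes 0 and 1 are enough for this.

**Lemma 2.** *Let $L$ be regular and $I=[\delta,1-\delta]$. There is $b>0$ with the following property. For every $s\in[-2,2]$ and every $h\in[0,1]$ with $L(0,h)$ and $L(1,h)$ finite, some distribution $q$ on $\{0,1\}$ satisfies*

$$\sum_yq(y)\exp\left(\frac{L(y,h)-L(y,u)}b\right)\ge1+s(u-h)\qquad\text{for all }u\in I.$$

*For the square loss one can take $b=\delta/2$.*

*Proof.* Write $E_y(u)=\exp((L(y,h)-L(y,u))/b)$. By compactness we can choose $b>0$ such that for $y\in\{0,1\}$ and $u\in I$,

$$b\le|L'_y(u)|/2\qquad\text{and}\qquad b\le L'_y(u)^2/L''_y(u)\ .\tag{11}$$

If $h<\delta$, convexity gives $L(1,h)-L(1,u)\ge|L'_1(u)|(u-h)\ge2b(u-h)$. Hence $E_1(u)\ge1+2(u-h)\ge1+s(u-h)$, and we take $q(1)=1$. If $h>1-\delta$, we similarly take $q(0)=1$.

If $h\in I$, the second condition in (11) makes $E_0$ and $E_1$ convex on $I$. Both equal 1 at $h$, and $E'_0(h)\le-2$ while $E'_1(h)\ge2$. Choose $q$ so that the mixture has slope $s$ at $h$. Being convex, the mixture lies above its tangent there.

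For the square loss, $b=\delta/2$ satisfies the first condition in (11), so only the case $h\in I$ needs a new argument. Let $z(u)=u+sb/2$, which lies in $[\delta/2,1-\delta/2]$ for $u\in I$, and take $q(1)=z(h)$. Put

$$E(u)=q(0)E_0(u)+q(1)E_1(u)\qquad\text{and}\qquad p(u)=q(1)E_1(u)/E(u)\ .$$

Differentiation gives

$$(\ln E)'(u)-s=\frac2b\bigl(p(u)-z(u)\bigr)\ .$$

We have $p(h)=z(h)$. The derivative of $\ln(p/(1-p))$ is $2/b=4/\delta$, while that of $\ln(z/(1-z))$ is $1/(z(1-z))\le4/\delta$. So $p\ge z$ to the right of $h$ and $p\le z$ to the left. Since $E(h)=1$, integrating gives $E(u)\ge e^{s(u-h)}\ge1+s(u-h)$. □

*Proof of the upper bound in Theorem 1.* Let $A$ have regret at most $V_\ell(L,\mathcal F)+\varepsilon$, which is finite. The experts' losses are finite and all losses are nonnegative, so $A$ never incurs an infinite loss in the first $\ell$ trials.

We use the tests

$$\phi(u)=\tfrac12+\tfrac a2\bigl(u-\tfrac12\bigr)\ ,\qquad|a|\le1\ ,$$

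whose values lie in $[1/4,3/4]$. We have $\phi(u)/\phi(h)=1+s(u-h)$ with $s=a/(2\phi(h))\in[-2,2]$. Thus $A$ supports these tests at the scale $b$ of Lemma 2.

Let $c_0$ be the larger of $\sup L'_y(u)^2/L''_y(u)$ and $2\sup|L'_y(u)|$, where $y\in[0,1]$ and $u\in I$. Then $\exp(-L_y/c_0)$ is concave on $I$. At trial $t$, choose the test with $a=-2L'_{y_t}(\widehat y_t)/c_0$. By (9) and (7), the regret is at most

$$\frac{c_0}b\bigl(V_\ell(L,\mathcal F)+\varepsilon\bigr)+c_0\varepsilon\ .$$

So we can take $C=c_0/b$. For the square loss, $c_0\le4$ and $b=\delta/2$. □

## 5 Bounds for the Relative Entropy Loss

Consider now $L(y,u)=\sum_jy_j\ln(y_j/u_j)$ with $Y=\widehat Y=\Delta_k$. Here we can find the price of averaging exactly. We can also move the factor from the regret to the number of trials.

**Theorem 5.** *Let $L$ be the relative entropy loss and $D=\{u\in\Delta_k\mid u_j\ge\delta\text{ for all }j\}$, where $0<\delta<1/k$. The price of averaging is $1/\delta$. Moreover, for every class $\mathcal F$ and every $\ell$,*

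$$\widetilde V_\ell(L,\mathcal F)\le V_{\lceil\ell/\delta\rceil}(L,\mathcal F)+\ln2\ .\tag{12}$$

In particular, if $V_\ell=\alpha\ln\ell+O(1)$ for some $\alpha$, as is typical for parametric classes, then $\widetilde V_\ell=V_\ell+O(1)$. The class need not be convex.

*Proof.* Restricting the outcomes to the vertices of $\Delta_k$ gives the log loss, so $H_\ell(\mathcal F)\le V_\ell(L,\mathcal F)$. Theorem 2 and Table 1 now bound the price by $1/\delta$. The matching lower bound is in Sect. 6.

For (12), put $N=\lceil\ell/\delta\rceil$ and $\beta=e^{-\varepsilon/N}$. Take $A$ and $\Phi$ as in the proof of Theorem 2, but for $N$ trials. Then

$$\Lambda_\sigma(f)\le\exp(H_N(\mathcal F)+2\varepsilon)\qquad\text{whenever }|\sigma|\le N.\tag{13}$$

Indeed, a shorter sequence can be extended without decreasing the lead of $f$, by choosing outcomes to which $f$ gives at least as much probability as $A$ does.

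We modify Figure 1 so that a copy may see any number of invented examples between two real instances. The weights $w_t$ now live on sequences of length at most $N$, with $w_1$ as before. At the start of trial $t$, define weights $\overline w_t$ on sequences of length less than $N$ by $\overline w_t(\emptyset)=w_t(\emptyset)$ and the recursion

$$\overline w_t(\sigma\circ z)=w_t(\sigma\circ z)+\overline w_t(\sigma)\,\frac{1-\delta}{r_\sigma}\,\pi_\sigma(z)\ .$$

Form $Z_t$ and $g_t$ from $\overline w_t$ as in step 1. After seeing $y_t$, put $a_{t,j}=\delta y_{t,j}/\widehat y_{t,j}\in[0,1]$, so that $a_t\cdot\widehat y_t=\delta$. Then set

$$w_{t+1}(\sigma\circ(x_t,j))=\overline w_t(\sigma)\,a_{t,j}\,h_\sigma(x_t)_j\ ,$$

and give weight zero to all other sequences. Some sequence of length $t-1<N$ has positive weight under $w_t$, so $Z_t>0$.

Let $\overline W_t$ be the sum of the weights $\overline w_t$. The recursion gives $\overline W_t\le W_t+(1-\delta)Z_t$. Inequality (8), applied to $\overline w_t$, gives

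$$W_{t+1}=\overline W_t-\sum_\sigma\overline w_t(\sigma)\bigl(1-a_t\cdot h_\sigma(x_t)\bigr)\le\overline W_t-(1-\delta)Z_t\le W_t\ .$$

Hence $W_{\ell+1}\le1$.

Fix $f$, and put $\xi_t=\sum_jy_{t,j}f(x_t)_j/\widehat y_{t,j}$ and $P_{t,m}=\sum_{|\sigma|=m}w_t(\sigma)\Lambda_\sigma(f)$. By (6), each invented example multiplies the potential by at least $\beta(1-\delta)$. The last step multiplies it by $a_t\cdot f(x_t)=\delta\xi_t$. Thus

$$P_{t+1,m+1}\ge\delta\xi_t\sum_{i=0}^m\bigl(\beta(1-\delta)\bigr)^{m-i}P_{t,i}\qquad\text{for }m<N.$$

Starting from $P_{1,0}=1$ and iterating, we obtain

$$\sum_{m=\ell}^NP_{\ell+1,m}\ \ge\ \beta^N\left(\sum_{m=\ell}^N\binom{m-1}{\ell-1}\delta^\ell(1-\delta)^{m-\ell}\right)\prod_{t=1}^\ell\xi_t\ .$$

The sum in parentheses is the probability of at least $\ell$ heads in $N$ tosses of a coin with heads probability $\delta$. It is at least $1/2$, because a median of this binomial distribution is at least $\lfloor N\delta\rfloor\ge\ell$ [KB80].

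By (13) and $W_{\ell+1}\le1$, we conclude that $\sum_t\ln\xi_t\le H_N(\mathcal F)+\ln2+3\varepsilon$. Jensen's inequality gives $L(y_t,\widehat y_t)-L(y_t,f(x_t))\le\ln\xi_t$, and (12) follows as $\varepsilon\to0$. □

## 6 Lower Bounds

The two constants in Theorem 2 reflect two different obstacles. The first appears when a few experts compete over many trials.

*Proof of Theorem 3.* The upper bound is (1), as proved in [KW99, Sects. 4 and 6]. For the lower bound, fix $0<c<\widetilde c_L$. There are an outcome $y$, an interior point $z$ of $D$, and a direction $d$ parallel to $\Delta_k$ such that

$$E(\lambda)=\exp\bigl((L(y,z)-L(y,z+\lambda d))/c\bigr)$$

has $E''(0)>0$. Convexity of $L_y$ gives $E''(0)\le E'(0)^2$, so we can rescale $d$ to make $E'(0)=1$. Hence for some $0<\rho<1$, we have $z+\lambda d\in D$ and $E(\lambda)\ge1+\lambda$ whenever $|\lambda|\le\rho$.

The adversary always uses the outcome $y$. When the algorithm has chosen weights $v$, the adversary picks $\lambda\in[-\rho,\rho]^n$ with $v\cdot\lambda=0$ and lets expert $i$ predict $z+\lambda_id$. The algorithm then predicts $z$. Its regret against expert $i$ is therefore at least $c\ln K_i$, where $K_i$ is the product of the factors $1+\lambda_i$ so far.

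Fix a small $\eta>0$ and let $Q=\sum_i(K_i+\eta K_i^2)$. While the largest $K_i$ is below $n$ and the second largest is at least $\eta$, the adversary takes $\lambda$ supported on these two experts, with $v\cdot\lambda=0$ and $\max_i|\lambda_i|=\rho$. It chooses the sign of $\lambda$ so that $\sum_i(K_i+2\eta K_i^2)\lambda_i\ge0$. Then $Q$ grows by at least

$$\eta\sum_iK_i^2\lambda_i^2\ge\eta^3\rho^2\ .$$

During this phase $Q\le n^2+\eta n^3$, so its length is bounded independently of the algorithm. When it ends, either $\max_iK_i\ge n$ or

$$n\le Q\le\max_iK_i+\eta n+\eta n^3\ .$$

From then on the adversary uses $\lambda=0$. For all large $\ell$, the regret is thus at least $c\ln(n-\eta n-\eta n^3)$. Let $\eta\to0$ and $c\to\widetilde c_L$. □

The second obstacle is that an average cannot give much weight to each of many experts at once. We use a version of the standard class of singletons.

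Let $z,z+d\in D$, and let $y$ be an outcome for which $L(y,z+\lambda d)$ is nonincreasing in $\lambda\in[0,1]$. Take $X=\{1,\dots,\ell\}\times\{1,\dots,n\}$, and let $\mathcal B$ consist of the experts

$$f_\theta(t,i)=z+\mathbf 1[\theta_t=i]\,d\ ,\qquad\theta\in\{1,\dots,n\}^\ell\ .$$

Every average has the form $g(t,i)=z+\lambda_{t,i}d$, with $\lambda_{t,i}\ge0$ and $\sum_i\lambda_{t,i}=1$. At trial $t$, the adversary presents an instance $(t,i)$ with $\lambda_{t,i}\le1/n$ and the outcome $y$. One expert predicts $z+d$ in all the trials, so

$$\widetilde V_\ell(L,\mathcal B)\ge\ell\,\bigl(L(y,z+d/n)-L(y,z+d)\bigr)\ .\tag{14}$$

*Proof of the lower bounds in Theorems 2 and 5.* If $C<\widetilde c_L$, use Theorem 3 and $H_\ell(\mathcal F_n)\le\ln n$.

If $C<G_L$, choose $y$, an interior point $z$, and coordinates $i,j$ with $\partial_iL_y(z)-\partial_jL_y(z)>C$. Take $d=\eta(e_j-e_i)$, where $e_i$ and $e_j$ are coordinate vectors. For large $n$ and small $\eta>0$, (14) gives $\widetilde V_\ell(L,\mathcal B)>C\ell\eta$.

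On the other hand, the constant prediction $h=(z+\eta e_j)/(1+\eta)$ satisfies $f_\theta(x)\le(1+\eta)h$ in every coordinate. Its regret is therefore at most $\ell\ln(1+\eta)\le\ell\eta$, both for the log loss and for the relative entropy loss. This completes Theorem 2. Since $G_L=1/\delta$ in the setting of Theorem 5, it also shows that the price there is at least $1/\delta$. □

*Proof of the lower bound in Theorem 1.* Take $z=\delta$, $d=\eta$ and $y=1$. By (14),

$$\widetilde V_\ell(L,\mathcal B)/\ell\ge2(1-\delta)(1-1/n)\eta-\eta^2\ .$$

For the constant prediction $h=\delta+(1-\delta)\eta$, any outcome $y$, and $u\in\{\delta,\delta+\eta\}$, we have

$$(y-h)^2-(y-u)^2\le2(y-h)(u-h)\le2\delta(1-\delta)\eta+2\eta^2\ .$$

This bounds $V_\ell(L,\mathcal B)/\ell$ from above. The ratio of the two bounds tends to $1/\delta$ as $\eta\to0$ and $n\to\infty$. □

## 7 Multi-dimensional Predictions

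The constants in Theorems 2 and 5 have no explicit dependence on the dimension. The square loss behaves differently. Let $Y=\widehat Y=[0,1]^k$ and $D=[\delta,1-\delta]^k$, and extend a regular loss to vectors by summing over the coordinates.

**Theorem 6.** *The price of averaging is at most $k\,C(L,\delta)$, with the constant obtained in the proof of Theorem 1. For the square loss with $\delta=1/4$, it is $\Theta(k)$.*

**Theorem 7.** *Consider the loss $\|y-u\|^2$ with outcomes in the unit ball of an infinite-dimensional Hilbert space. There is a countable class $\mathcal F$, with values in the ball of radius $1/2$, such that for every $\ell$,*

$$V_\ell(L,\mathcal F)\le200\qquad\text{and}\qquad\widetilde V_\ell(L,\mathcal F)\ge\ell/50\ .$$

*Proof of the upper bound in Theorem 6.* We repeat the proof of Theorem 1 with the tests

$$\phi(u)=\frac12+\frac1{2k}\sum_{i=1}^ka_i\Bigl(u_i-\frac12\Bigr)\ ,\qquad a\in[-1,1]^k\ .$$

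Their values lie in $[1/4,3/4]$, and

$$\frac{\phi(u)}{\phi(h)}=\frac1k\sum_{i=1}^k\bigl(1+s_i(u_i-h_i)\bigr)\qquad\text{with}\quad s_i=\frac{a_i}{2\phi(h)}\in[-2,2]\ .$$

To obtain (4), pick $i$ uniformly at random. Then draw the coordinates of the outcome independently from the distributions of Lemma 2, using the slope $s_i$ in coordinate $i$ and the slope 0 elsewhere. Given $i$, the expectation in (4) is a product of $k$ positive factors. The $i$th is at least $1+s_i(u_i-h_i)$ and the others are at least 1. So the tests are supported at the same scale $b$ as before.

The function $\exp(-L_y/(kc_0))$ is a geometric mean of positive concave functions, and is therefore concave on $D$. Choose $a=-2\nabla L_{y_t}(\widehat y_t)/c_0$ at trial $t$. Then (7) and (9), with $c=kc_0$, bound the price by $kc_0/b$. □

For the lower bounds we add to each expert a private direction, which makes it easy to recognize when it predicts well. Private labels play a similar role in the separation of proper and improper multiclass learning by Daniely and Shalev-Shwartz [DS14].

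*Proof of Theorem 7 and of the lower bound in Theorem 6.* We first work in a general inner product space. Let $m$ be a positive integer or infinity. The instances are the pairs $(t,i)$ of positive integers with $t\le m$ and $i\le4$. Let $\Theta$ consist of the sequences in $\{1,\dots,4\}^m$ with finitely many entries different from 1.

Suppose that we have unit vectors $e_0$ and $e_\theta$, for $\theta\in\Theta$, with

$$\langle e_0,e_\theta\rangle=0\qquad\text{and}\qquad\langle e_\theta,e_{\theta'}\rangle\le1/3200\quad\text{for }\theta\ne\theta'.\tag{15}$$

Suppose also that the outcomes lie in the unit ball and include $e_0$. Define

$$f_\theta(t,i)=\pm\tfrac1{16}e_0+\tfrac25e_\theta\ ,$$

with the plus sign exactly when $\theta_t=i$.

Every expert satisfies $\sum_{i=1}^4\langle f_\theta(t,i),e_0\rangle=-1/8$, and so does every average and every pointwise limit of averages. At trial $t$, the adversary can therefore present an instance $(t,i)$ on which an averaging algorithm has $\langle\widehat y_t,e_0\rangle\le-1/32$, followed by the outcome $e_0$. Some expert has the plus sign in all these trials. Its advantage in each trial is at least

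$$(33/32)^2-(15/16)^2-(2/5)^2>1/50\ .$$

Thus $\widetilde V_\ell\ge\ell/50$ for $\ell\le m$.

We now construct an unrestricted algorithm. Say that an outcome $y$ *hits* $\theta$ if $\langle y,e_\theta\rangle>1/40$. If $y$ hits $M$ distinct sequences, then by (15) the sum of their vectors has norm between $M/40$ and $\sqrt{M+M^2/3200}$. Hence $M\le3200$.

The excess loss of the prediction 0 over $f_\theta$ in one trial is

$$2\langle y,f_\theta(x)\rangle-\|f_\theta(x)\|^2\le\tfrac18-\tfrac4{25}+\tfrac45\langle y,e_\theta\rangle\ .$$

This is always at most 1, and it is at most $-1/100$ if $y$ does not hit $\theta$.

Introduce the following auxiliary predictors. The predictor $\mathcal E_0$ always predicts 0 and has initial weight $1/2$. For $s\ge1$ and $1\le j\le3200$, the predictor $\mathcal E_{s,j}$ has initial weight $1/(6400\,s(s+1))$. It predicts 0 in the first $s$ trials. After that it follows the $j$th expert hit by $y_s$, or keeps predicting 0 if there is no such expert.

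Run WAA on these predictors with $c=8$. For the square loss on the unit ball, its loss exceeds that of a predictor with initial weight $v$ by at most $8\ln(1/v)$ [KW99, Sects. 4 and 6]. That proof uses only concavity and Jensen's inequality, so it applies to countably many predictors in any dimension.

If $\theta$ is never hit, comparison with $\mathcal E_0$ bounds the regret against $f_\theta$ by $8\ln2$. If $\theta$ is first hit at trial $s$, comparison with the appropriate $\mathcal E_{s,j}$ bounds it by

$$1-\frac{s-1}{100}+8\ln\bigl(6400\,s(s+1)\bigr)\le200\ .$$

To check the last inequality, replace $s(s+1)$ by $(s+1)^2$ and note that the maximum is then at $s+1=1600$. Thus $V_\ell\le200$ for all $\ell$. Taking $m=\infty$ and orthonormal vectors proves Theorem 7.

For Theorem 6, rescale so that the outcomes lie in $[-1,1]^k$ and $D=[-1/2,1/2]^k$, and use the inner product $\langle u,v\rangle=\frac1k\sum_iu_iv_i$. This does not change ratios of regrets. We may assume that $k$ is even, since we can add a coordinate in which all the experts and our algorithm predict 0.

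Let $e_0=(1,\dots,1)$ and $e_\theta=(\tau_\theta,-\tau_\theta)$, where the $\tau_\theta$ are independent and uniform in $\{-1,1\}^{k/2}$. The experts take values in $D$, because $1/16+2/5<1/2$. Put $\eta=1/3200$. By Hoeffding's inequality, (15) fails with probability less than $16^m\exp(-\eta^2k/4)$. Suitable vectors therefore exist for $m=\lfloor\eta^2k/12\rfloor$. Taking $\ell=m$ shows that the price is at least $m/10^4=\Omega(k)$. □

## A Averages of Finitely Many Experts

We show that the closure in the definition of $\overline{\mathcal F}$ is harmless for learnable classes.

**Lemma 3.** *Assume that $H_\ell(\mathcal F)=o(\ell)$ in the setting of Theorem 2 or 5, or that $V_\ell(L,\mathcal F)=o(\ell)$ in the setting of Theorem 1 or 6. Then every $g\in\overline{\mathcal F}$ is a uniform limit of finite convex combinations of experts.*

In all our upper bounds the losses are uniformly Lipschitz on $D$. So we can run the conversion unchanged and output a finite average close to $g_t$, at an arbitrarily small extra loss.

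*Proof.* Regard $\mathcal F$ as a bounded subset of the Banach space of bounded functions on $Z=X\times\{1,\dots,k\}$. We use two classical facts.

- Such a set is relatively weakly compact if $\lim_i\lim_jf_i(z_j)=\lim_j\lim_if_i(z_j)$ for all sequences $f_i\in\mathcal F$ and $z_j\in Z$ for which both sides exist [Gro52].
- The norm-closed convex hull of a relatively weakly compact set is weakly compact [DS58, Theorem V.6.4].

A weakly compact set is also compact, and hence closed, under pointwise convergence. So if the double limit condition holds, the norm-closed convex hull of $\mathcal F$ contains $\overline{\mathcal F}$, as required.

Suppose that the condition fails. After passing to a subsequence, all the $z_j$ refer to the same coordinate. Each of our families of tests contains a nonconstant function $\phi$ of that coordinate alone. We pass to subsequences again, choosing the experts and the instances alternately, and replace $\phi$ by $1-\phi$ if necessary. This gives experts $f_i$, instances $x^j$, and numbers $\mu$ and $\gamma>0$ with

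$$\phi(f_i(x^j))\ge\mu+\gamma\quad\text{for }i\le j\ ,\qquad\phi(f_i(x^j))\le\mu-\gamma\quad\text{for }i>j\ .$$

We now play a binary search over the indices $1,\dots,2^\ell$ against the algorithm of Figure 1. At each trial, present $x^j$, where $j$ is the last index in the lower half of the current interval. If $\phi(\widehat y_t)\le\mu$, give the test $\phi$ and keep the lower half. Otherwise give the test $1-\phi$ and keep the upper half.

For the expert that remains at the end, the left-hand side of (7) is at least $\ell\ln(1+\gamma)$. By assumption, $A$ can be chosen for each $\ell$ so that the right-hand side is $o(\ell)$. This is a contradiction. □
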